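# The optimal constant in the quantitative Gauss–Lucas theorem for high derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(c)$ be the largest possible ratio between the areas of the convex hulls of the roots of $p^{(\lceil cn\rceil)}$ and of $p$, over complex polynomials $p$ of any degree $n$. Ravichandran gave the bound $A(c)\le 4c(1-c)$ for $c\ge\frac12$. We show that $A(c)=\left(\frac{27}{4}c(1-c)^2\right)^{2/3}$ for every $c$ in an interval $[c_0,1)$. In particular, the true order of decay is $(1-c)^{4/3}$. We also show that $A(c)<1$ precisely when $c>\frac13$. The main tool is a barrier method for complex roots.

## 1 Introduction

Write $\mathcal K(p)$ for the convex hull of the roots of a polynomial $p$, and $|K|$ for the area of a plane set $K$. The Gauss–Lucas theorem says that $\mathcal K(p')\subset\mathcal K(p)$. To measure the effect of many derivatives, let $A(c)$, for $0<c<1$, be the least constant such that
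$$|\mathcal K(p^{(\lceil cn\rceil)})|\le A(c)\,|\mathcal K(p)|$$
for all $n$ and all $p$ of degree $n$. The function $A$ is nonincreasing and at most $1$. The only nontrivial upper bound we know of is the following; see [12, Theorem 1.13] and the survey [13].

**Theorem 1.1 (Ravichandran).** *If $c\ge\frac12$, then $A(c)\le4c(1-c)$.*

Ravichandran left two questions open. He suspected that the order $1-c$ is optimal, although his example $(z^3-1)^{n/3}$ gives a lower bound only of order $(1-c)^{4/3}$. He also raised the possibility of a contraction for $c$ between $\frac13$ and $\frac12$. We settle both, and for large $c$ we find $A(c)$ exactly. Put
$$\rho(c)=\left(\tfrac{27}{4}\,c(1-c)^2\right)^{1/3}.$$

**Theorem 1.2.** *There is an absolute constant $c_0<1$ such that, for $c_0\le c<1$ and every polynomial $p$ of any degree $n$,*
$$|\mathcal K(p^{(\lceil cn\rceil)})|\le\left(\tfrac{27}{4}\,c(1-c)^2\right)^{2/3}|\mathcal K(p)|.$$
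*The constant is optimal for each such $c$; that is, $A(c)=\rho(c)^2$.*

It follows that $A(c)=O((1-c)^{4/3})$ on all of $(0,1)$. We deduce Theorem 1.2 from a stronger inequality.

**Theorem 1.3.** *If $c_0\le c<1$ and the roots of $p$ lie in a filled ellipse $E$, then*
$$|\mathcal K(p^{(\lceil cn\rceil)})|\le\frac{3\sqrt3}{4\pi}\,\rho(c)^2\,|E|.$$

The next theorem identifies the point at which contraction begins.

**Theorem 1.4.** *We have $A(c)=1$ for $c\le\frac13$, while for $\frac13<c<1$,*
$$\rho(c)^2\le A(c)\le1-\tfrac1{1400}\left(c-\tfrac13\right)^4 .$$

**Remark 1.5.** The constant $c_0$ comes from a compactness argument and we do not compute it. We conjecture that $A(c)=\rho(c)^2$ for all $c\ge\frac13$, but do not prove this.

**Remark 1.6.** Large degree limits of the roots of high derivatives have been studied by Martínez-Finkelshtein and Rakhmanov [9]. Powers of a fixed polynomial are treated by Bøgvad, Hägg and Shapiro [4] and by Hägg and Shapiro [6]. The example behind our lower bound falls under their theory. The new content here is the upper bounds, which hold in every degree.

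The proof of Theorem 1.3 encloses the roots of the derivative in the convex hull of an explicit curve. For $c$ near $1$, this curve is governed by the second and third moments of the roots of $p$. Two extremal problems then force any counterexample to resemble $(z^3-1)^{n/3}$, and a second order expansion excludes such polynomials.

We use two one-dimensional estimates from [12]. Let $\lambda_1,\dots,\lambda_n$ be the roots of $p$.

* **(R1)** [12, Proposition 3.2 and Corollary 5.4]. If $\ell$ is a nonconstant real affine function on $\mathbb C$ and $b>\max_j\ell(\lambda_j)$, then every root $z$ of $p^{(k)}$ satisfies $\ell(z)\le b-k\big/\sum_j(b-\ell(\lambda_j))^{-1}$.
* **(R2)** [12, Corollary 6.2]. If $c\ge\frac12$, the width of $\mathcal K(p^{(\lceil cn\rceil)})$ in any direction is at most $2\sqrt{c(1-c)}$ times that of $\mathcal K(p)$.

Throughout, $p$ is monic, $\lambda$ is a uniformly chosen root of $p$, $m_j=\mathbb E\lambda^j$, and $\omega=e^{2\pi i/3}$. The letter $C$ denotes absolute constants that may change from line to line.

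## 2 A barrier method for complex roots

Given $p(z)=\sum_{j=0}^na_jz^{n-j}$, define
$$f(w)=\sum_{j=0}^n\frac{(n-j)!}{n!}\,a_j\,(nw)^j,\qquad R(w)=-\frac{f'(w)}{nf(w)}=\sum_{j\ge1}\kappa_jw^{j-1}.$$
This is the finite $R$-transform of Marcus [8], and $\kappa_1,\dots,\kappa_n$ are the finite free cumulants of Arizmendi and Perales [3]. Their relation to differentiation is developed in [1, 2]. Treating $R$ as a meromorphic function was suggested by Campbell [5]. If $m_1=0$, Newton's identities give
$$\kappa_1=0,\qquad\kappa_2=\frac n{n-1}\,m_2,\qquad\kappa_3=\frac{n^2}{(n-1)(n-2)}\,m_3.\tag{1}$$

**Lemma 2.1.** *If all roots of $p$ have modulus at most $B$, then $R$ is holomorphic for $|w|<1/(4B)$, and $|\kappa_j|\le(4B)^j$.*

*Proof.* Fix $|w|\le1/(4B)$. The number $f(w)$ is a symmetric multiaffine function of the roots. By Walsh's coincidence theorem [10], it is unchanged when all roots are replaced by one suitable point of the disc $|z|\le B$. Thus $f(w)=\sum_{j\le n}x^j/j!$ for some $|x|\le n/4$, and
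$$|1-e^{-x}f(w)|=\left|\int_0^x\frac{e^{-s}s^n}{n!}\,ds\right|\le\frac{e^{n/4}(n/4)^n}{n!}\le\left(\frac{e^{5/4}}4\right)^n<1.$$
So $f(w)\ne0$. Hence $f(w)=\prod_{l=1}^n(1-\zeta_lw)$ with $|\zeta_l|\le4B$, and $\kappa_j=\frac1n\sum_l\zeta_l^j$. ∎

For $1\le N\le n$, consider the polynomials in $w$ of degree less than $N$. On this space let $W$ be multiplication by $w$ modulo $w^N$, and put
$$X_N=\frac1n\frac d{dw}+R(W).$$

**Lemma 2.2.** *The eigenvalues of $X_N$ are the roots of $p^{(n-N)}$. The characteristic polynomial of $X_n$ is $p$.*

*Proof.* The function $y=f(w)e^{nzw}$ solves $y'/n+Ry=zy$, and its coefficient of $w^N$ is $\frac{n^N}{n!}p^{(n-N)}(z)$. In the equation $X_Nq=zq$, the coefficients of $1,\dots,w^{N-2}$ force $q$ to be a multiple of the truncation of $y$. The coefficient of $w^{N-1}$ then says that $[w^N]y=0$. This proves the first claim. The second follows when $p$ has simple roots, and in general by continuity. ∎

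**Theorem 2.3.** *Suppose all roots of $p$ have modulus at most $B$. Let $\tau>0$ satisfy $\tau\ge(N-1)/n$, and let $0<r<1/(4B)$. Then*
$$\mathcal K(p^{(n-N)})\subset\operatorname{conv}\left\{\frac\tau w+R(w):|w|=r\right\}.$$

*Proof.* Make the monomials orthogonal, with $\|w^j\|^2=j!\,(r^2/(n\tau))^j$. Then $\|W\|\le r$ and $\frac1n\frac d{dw}=\tau r^{-2}W^*$. For $|u|=1$, the Hermitian part of $\bar uX_N$ therefore equals that of $g(W)$, where
$$g(w)=u\tau r^{-2}w+\bar uR(w).$$
Apply von Neumann's inequality to $e^{sg}$ and let $s\downarrow0$. This gives $\operatorname{Re}g(W)\le\max_{|w|=r}\operatorname{Re}g(w)$. On that circle, $\operatorname{Re}g(w)=\operatorname{Re}\bar u(\tau/w+R(w))$. So every eigenvalue of $X_N$ lies in every closed half-plane containing the curve. ∎

This is modelled on the classical bound for the numerical range of a Toeplitz matrix by its symbol.

For fixed $j$, the cumulant $\kappa_j$ approaches the corresponding free cumulant as $n\to\infty$ [3]. We need a version that is uniform in $j$.

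**Lemma 2.4.** *Suppose all roots have modulus at most $10$. There is a series $M(u)=1+\sum_{j\ge1}\tilde m_ju^j$ with $|\tilde m_j-m_j|\le C^j/n$ such that*
$$\kappa_j=\frac1{1-j}\,[u^j]\,M(u)^{1-j}\qquad(j\ge2).\tag{2}$$
*If also $m_1=0$, then*
$$|\kappa_j|\le C^j\left(\mathbb E|\lambda|^2+1/n\right).\tag{3}$$

*Proof.* Define $M$ by letting $b\mapsto M(1/b)/b$ be the inverse of $w\mapsto1/w+R(w)$ near $w=0$. Lagrange inversion gives (2), and also
$$\tilde m_j=\frac1{j+1}[w^j](1+wR(w))^{j+1}=\int_0^1P(\xi)\,d\xi,\qquad P(\xi):=[w^0]\left(\frac\xi w+R(w)\right)^j.$$

By Lemma 2.2, $m_j=\frac1n\operatorname{Tr}X_n^j$. The diagonal entry of $X_n^j$ at $w^l$ is a sum over closed walks of $j$ steps in $\{0,\dots,n-1\}$ starting at $l$. A step from $l'$ to $l'-1$ has weight $l'/n$, and a step from $l'$ to $l'+e-1$, with $e\ge1$, has weight $\kappa_e$. If we drop the restriction on the range and give every downward step the weight $l/n$, the sum becomes $P(l/n)$.

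By Lemma 2.1, the sum of $\prod|\kappa_e|$ over all closed walks from $l$ is at most $C^j$. Each such walk stays within distance $j$ of $l$. The replacement therefore costs at most $j^2C^j/n$ when $j\le l<n-j$, and at most $2C^j$ for each of the at most $2j$ other values of $l$. Since $|P'|\le jC^j$ on $[0,1]$, comparing the Riemann sum with the integral gives $|m_j-\tilde m_j|\le C^j/n$.

If $m_1=0$, then $|m_j|\le C^j\mathbb E|\lambda|^2$ for all $j\ge1$. On a small circle of absolute radius, $|M-1|$ is then at most $\frac12$ and at most $C(\mathbb E|\lambda|^2+1/n)$. Cauchy's estimate in (2) gives (3). ∎

## 3 The exponent 4/3

In Sections 3–5 we write
$$t=1-c\le\tfrac12,\qquad k=\lceil cn\rceil,\qquad N=n-k\le tn,\qquad L=\mathcal K(p^{(k)}).$$
If $N\le2$ then $|L|=0$. So we assume $N\ge3$, which gives $1/n\le t/3$.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose that all roots have modulus at most $10$, that $m_1=0$ and $m_2\ge0$, and that $\sigma^2\ge\max(\mathbb E|\lambda|^2,C_0t)$. Put*
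$$r=\min\{(t/\sigma^2)^{1/3},(t/\kappa_2)^{1/2}\}.$$
*Then $|\operatorname{Re}z|\le Ct/r$ and $|\operatorname{Im}z|\le C\sigma^2r^2$ for all $z\in L$.*

*Proof.* We have $r\le C_0^{-1/3}$. If $C_0$ is large, Theorem 2.3 applies with $\tau=t$, and (3) gives
$$|R(w)-\kappa_2w|\le C\sigma^2r^2\le Ct/r\qquad(|w|=r).$$
The remaining part $t/w+\kappa_2w$ has modulus at most $2t/r$. It is real if $r^2=t/\kappa_2$, and otherwise $t/r=\sigma^2r^2$. ∎

Now let the roots lie in an ellipse $E$ of positive area. After a similarity we may assume that
$$m_1=0,\qquad E=\{z_0+\zeta+\epsilon\bar\zeta:|\zeta|\le1\},\qquad\alpha:=\frac{|E|}\pi=1-|\epsilon|^2\in(0,1].\tag{4}$$
Then $E$ contains $0$, has diameter at most $4$, and has width at most $2\alpha$ in some direction.

**Proposition 3.2.** *Under (4),*
$$|L|\le Ct^{3/2}|\kappa_2|^{-1/2}\qquad\text{and}\qquad|L|\le C\left(\alpha t^{3/2}+(\alpha t)^{4/3}\right).$$

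*Proof.* Rotate so that $m_2\ge0$, and put $\sigma^2=\max(\mathbb E|\lambda|^2,C_0t)$. Lemma 3.1 gives $|L|\le C\sigma^2tr$. This implies the first bound. It also gives $|L|\le C(\sigma t)^{4/3}$, which proves the second bound when $\sigma\le50\alpha$.

If $\sigma^2=C_0t$, then $r\ge1/C$, so $L$ has diameter at most $Ct$. By (R2) it has width at most $4\alpha\sqrt t$ in some direction, and the second bound follows again.

There remains the case $\sigma^2=\mathbb E|\lambda|^2$ and $\sigma>50\alpha$. Write $\lambda=x+iy$. Since $m_2\ge0$, we have $\mathbb Exy=0$ and $\mathbb Ey^2\le\mathbb Ex^2$. Choose a unit vector $(e_1,e_2)$ with $|e_1x+e_2y|\le2\alpha$ at all roots. Squaring and averaging gives $\mathbb Ey^2\le4\alpha^2$ and $|e_1|\le3\alpha/\sigma$. As $\sigma\le4$, every root satisfies
$$|y|\le(|e_1|+|e_2|)|y|\le|e_1|(|x|+|y|)+2\alpha\le25\alpha/\sigma.$$

Put $S=\sigma/(25\alpha)>2$ and $\beta=\mathbb Ey^2/\mathbb Ex^2$, so that $\beta S^2\le8/625$. For complex $|s|\le S$, let $p_s$ be the monic polynomial with roots
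$$\lambda(s)=(x+sy)\sqrt{\frac{1-\beta}{1+\beta s^2}}.$$
Then $p_i=p$, and $p_s$ is real rooted for real $s$. Moreover
$$|\lambda(s)|\le10,\quad\mathbb E\lambda(s)=0,\quad\mathbb E\lambda(s)^2=m_2\ge\sigma^2/2,\quad\mathbb E|\lambda(s)|^2\le2\sigma^2.$$
Let $g(s)$ be the maximum of $|\operatorname{Im}z|$ over the roots of $p_s^{(k)}$. Lemma 3.1 gives $g(s)\le C\sigma^2t/\kappa_2\le Ct$.

The function $g$ is continuous and vanishes for real $s$. It is also subharmonic. Indeed, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem, see [11]), and we apply this to $e^{\pm iT(s)}$, where $T(s)$ is the companion matrix of $p_s^{(k)}$.

In the upper half of the disc $|s|<S$, the semicircle has harmonic measure $\frac4\pi\arctan(1/S)$ at $i$. Hence $g(i)\le Ct/S\le C\alpha t/\sigma$. Finally, Lemma 3.1 gives $|\operatorname{Re}z|\le Ct/r\le C\sigma\sqrt t$ on $L$. Therefore $|L|\le C\alpha t^{3/2}$. ∎

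## 4 Optimization

The exact constant comes from two extremal problems. The first concerns the curve in Theorem 2.3 when only $\kappa_2$ and $\kappa_3$ are kept. For $a\in\mathbb C$, put
$$\Lambda(a)=\bigcap_{r>0}\operatorname{conv}\{2/v+av+v^2:|v|=r\}.$$

**Proposition 4.1.** *We have $|\Lambda(a)|\le27\sqrt3/4$, with strict inequality when $a\ne0$.*

The proof is a calculation, given in the appendix. The second problem concerns the third moment of a measure on an ellipse.

**Lemma 4.2.** *Consider a sequence of polynomials and ellipses satisfying (4), with*
$$m_2\to0,\qquad\alpha\to\alpha_\infty>0,\qquad\liminf|m_3|\ge\alpha_\infty^{3/2}.$$
*Then $\alpha_\infty=1$. After passing to a subsequence and rotating each configuration, there are numbers $\eta\to0$ such that*
$$m_j=O(C^j\eta)\ \text{ if }3\nmid j,\qquad m_j=1+O(C^j\eta^2)\ \text{ if }3\mid j,\tag{5}$$
$$|m_3|\le\alpha^{3/2}\left(1-\tfrac14\eta^2+C|m_2|^2\right).\tag{6}$$

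*Proof.* Replace each root by its harmonic measure on $\partial E$. This preserves every $m_j$. So there is a random variable $\zeta$ on the unit circle with
$$m_j=\mathbb E(\xi+\epsilon\bar\xi)^j,\qquad\xi=\zeta-\gamma_0,\quad\gamma_0=\mathbb E\zeta.$$
Put $V=1-|\gamma_0|^2=\mathbb E|\xi|^2$.

The function $\mathbb E(1-u\zeta)^{-1}$ has real part greater than $\frac12$ in the unit disc. It therefore equals $(1-uF(u))^{-1}$ with $F$ holomorphic and $|F|\le1$. Comparing coefficients,
$$F(u)=\gamma_0+(\mathbb E\xi^2)u+(\mathbb E\xi^3+\gamma_0\mathbb E\xi^2)u^2+\cdots.$$
Two steps of the Schur algorithm [14, §1.3] give numbers $|\gamma_1|,|\gamma_2|\le1$ with
$$\mathbb E\xi^2=V\gamma_1,\qquad\mathbb E\xi^3=V\left[(1-|\gamma_1|^2)\gamma_2-\bar\gamma_0\gamma_1^2-\gamma_0\gamma_1\right].$$
Rotation through an angle $\phi$ multiplies $\gamma_2$ by $e^{3i\phi}$, so we may assume $\gamma_2\ge0$. From $|\xi|^2=V-\bar\gamma_0\xi-\gamma_0\bar\xi$ we get $\mathbb E\xi^2\bar\xi=-V(\gamma_0+\bar\gamma_0\gamma_1)$. Consequently
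$$\begin{aligned}m_2&=V(\gamma_1+2\epsilon+\epsilon^2\bar\gamma_1),\\ m_3&=V\big[(1-|\gamma_1|^2)(1+\epsilon^3)\gamma_2-\gamma_0(\gamma_1+3\epsilon+3\epsilon^2\bar\gamma_1+\epsilon^3\bar\gamma_1^2)\\&\qquad\quad-\bar\gamma_0(\gamma_1^2+3\epsilon\gamma_1+3\epsilon^2+\epsilon^3\bar\gamma_1)\big].\end{aligned}\tag{7}$$

Pass to a subsequence along which $\epsilon,\gamma_0,\gamma_1,\gamma_2$ converge, and consider (7) at the limit. There $m_2=0$ and $m_3\ne0$. So $V>0$ and $\gamma_1=-2\epsilon/(1+|\epsilon|^2)$. Substitution gives
$$m_3=\frac{\alpha^2V}{(1+|\epsilon|^2)^2}\left[(1+\epsilon^3)\gamma_2-\epsilon\gamma_0-\epsilon^2\bar\gamma_0\right].$$
The bracket has modulus at most $1+|\epsilon|^2+2|\epsilon\gamma_0|\le1+2|\epsilon|^2+|\gamma_0|^2$. Hence $|m_3|\le\alpha^2$ at the limit. Since also $|m_3|\ge\alpha^{3/2}$ there, we get $\alpha_\infty=1$. It follows that $\epsilon,\gamma_1,\gamma_0\to0$ and $\gamma_2\to1$.

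Return to the sequence and put
$$\eta^2=|\gamma_0|^2+|\gamma_1|^2+(1-\gamma_2)+|m_2|^2.$$
By (7), $\epsilon=\frac12(m_2-\gamma_1)+O(\eta^3)$, and then
$$\begin{aligned}\alpha^{-3/2}|m_3|&\le1-|\gamma_0|^2-\tfrac58|\gamma_1|^2-(1-\gamma_2)+\tfrac12|\gamma_0\gamma_1|+O(\eta|m_2|+\eta^3)\\&\le1-\tfrac38\eta^2+O(\eta|m_2|+\eta^3).\end{aligned}$$
This proves (6) once $\eta$ is small.

Let $c_j=\mathbb E\zeta^j$. We have $c_1,c_2=O(\eta)$ and $c_3=1+O(\eta^2)$, so $\mathbb E|\zeta^3-1|^2=O(\eta^2)$. The inequalities
$$|c_{j+3}-c_j|\le\mathbb E|\zeta^3-1|,\qquad|\zeta^{3l}-1-l(\zeta^3-1)|\le l^2|\zeta^3-1|^2$$
give (5) with $c_j$ in place of $m_j$. Finally, $\epsilon$ and $z_0=-\gamma_0-\epsilon\bar\gamma_0$ are $O(\eta)$, so
$$m_j=c_j+jz_0c_{j-1}+j\epsilon c_{j-2}+O(C^j\eta^2).$$
This proves (5). ∎

## 5 A sharp quantitative Gauss–Lucas theorem

*Proof of Theorem 1.3.* Suppose that no $c_0$ works. Then there is a sequence of polynomials and ellipses satisfying (4), with $t\to0$ and
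$$|L|>\tfrac{3\sqrt3}4\,\rho(1-t)^2\alpha.\tag{8}$$
All limits below are taken along this sequence, and we pass to subsequences freely. Note that $n\ge3/t\to\infty$.

*Step 1: The limiting configuration.* By Proposition 3.2 and (8), $\alpha$ is bounded away from $0$ and $|\kappa_2|\le Ct^{1/3}$. Put
$$\tau=t-\tfrac1n\in[\tfrac23t,t],\qquad h=(\tau/2)^{1/3},\qquad a=\kappa_2/h,$$
$$H(v)=h^{-2}\left(\frac\tau{hv}+R(hv)\right)=\frac2v+av+\kappa_3v^2+\sum_{j\ge4}\kappa_jh^{j-3}v^{j-1}.$$
Theorem 2.3 says that
$$h^{-2}L\subset\operatorname{conv}\{H(v):|v|=r\}\qquad\text{for }0<r<1/(16h).\tag{9}$$

We may assume that $a\to a_\infty$, $\kappa_3\to\kappa$ and $\alpha\to\alpha_\infty>0$, and that $h^{-2}L$ has a Hausdorff limit $L_\infty$. By Lemma 2.1 and (9),
$$L_\infty\subset\bigcap_{r>0}\operatorname{conv}\{2/v+a_\infty v+\kappa v^2:|v|=r\}.$$
Since $\rho(1-t)\ge\rho(1-\tau)=3h^2(1-\tau)^{1/3}$, inequality (8) gives $|L_\infty|\ge\frac{27\sqrt3}4\alpha_\infty$.

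If $\kappa=0$, the intersection above lies in a segment, which is impossible. So $\kappa\ne0$, and the intersection equals $\kappa^{1/3}\Lambda(a_\infty\kappa^{-2/3})$. Proposition 4.1 yields $|\kappa|^{2/3}\ge\alpha_\infty$, with strict inequality unless $a_\infty=0$. By (1), Lemma 4.2 applies, and it gives $|\kappa|=\alpha_\infty=1$. Thus $a\to0$, and after rotations (5) and (6) hold. Put
$$\theta^2=|a|^2+\eta^2+1/n,\qquad\text{so that }\theta\to0.$$

*Step 2: Comparison with the cube roots of unity.* Let $M_0(u)=1/(1-u^3)$. Let $1/w+R_0(w)$ be the inverse of $b\mapsto M_0(1/b)/b=b^2/(b^3-1)$ near infinity. Define $\kappa_j^0$ and $H_0$ from $R_0$ as $\kappa_j$ and $H$ were defined from $R$. Formula (2) holds for $\kappa_j^0$ and $M_0$. So $\kappa_3^0=1$, and $\kappa_j^0=0$ when $3\nmid j$. In particular $H_0(\omega v)=\bar\omega H_0(v)$.

With $w=b^2/(b^3-1)$ we have
$$\tau/w+R_0(w)=\tau b+(1-\tau)b^{-2}.$$
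The right side has a critical point at $b=(1-\tau)^{1/3}/h$, with value $\rho(1-\tau)$. Hence $H_0$ has a positive critical point $v_*\to1$, with
$$z_*:=H_0(v_*)=h^{-2}\rho(1-\tau)\to3.$$

By (5) and Lemma 2.4, $M-M_0=O(\theta)$ on a small circle of absolute radius. Taylor expansion in (2) gives
$$\kappa_j-\kappa_j^0=[u^j]\,(1-u^3)^j(M-M_0)+O(C^j\theta^2).$$
This is $O(C^j\theta)$ for every $j$. If $3\mid j$, only coefficients of $M-M_0$ with index divisible by $3$ occur, so it is $O(C^j\theta^2)$. Uniformly for $|v|\le2$, therefore,
$$H(v)-H_0(v)=av+(\kappa_3-1)v^2+\Delta(v)+o(\theta^2).\tag{10}$$
Here $\kappa_3-1=O(\theta^2)$, and $\Delta=o(\theta)$ contains only powers $v^{j-1}$ with $3\nmid j$.

*Step 3: The triangle of critical values.* For $l=0,1,2$ we have $H_0''(v_*\omega^l)\to6$. By (10), $H$ has critical points
$$v_l=v_*\omega^l-a/6+o(\theta),\tag{11}$$
with critical values
$$z_l=H(v_l)=z_*\bar\omega^l+(H-H_0)(v_*\omega^l)-a^2/12+o(\theta^2).$$
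Write $z_l=P\bar\omega^l+Q\omega^l+Z$. The terms $av$, $\Delta$ and $a^2/12$ cancel in $P=\frac13\sum_l\omega^lz_l$. Thus
$$P=z_*+\kappa_3-1+o(\theta^2),\qquad Q=a+o(\theta).$$
The triangle $T$ with vertices $z_0,z_1,z_2$ therefore has area
$$|T|=\tfrac{3\sqrt3}4(|P|^2-|Q|^2)=\tfrac{3\sqrt3}4z_*^2\left(|\kappa_3|^{2/3}-\tfrac19|a|^2+o(\theta^2)\right).\tag{12}$$

*Step 4: How far $h^{-2}L$ can extend beyond $T$.* Consider the side $z_1z_2$. Its outer unit normal $u$ tends to $-1$. We apply (9) with $r=|v_1v_2|^{1/2}$. The function $\psi\mapsto\operatorname{Re}\bar uH(re^{i\psi})$ converges uniformly to $\frac32-2(\cos\psi+\frac12)^2$. So its maximum is attained at a point
$$v=v_je^{x+i\phi},\qquad j\in\{1,2\},\quad\phi\to0,\quad x=\pm\tfrac12\log|v_1/v_2|.$$
We have $H'(v_j)=0$ and $\frac12\bar uv_j^2H''(v_j)\to3e^{\pm i\pi/3}$. Hence
$$\operatorname{Re}\bar u(H(v)-z_j)=6x^2-\tfrac32(\phi\pm\sqrt3x)^2+o(x^2+\phi^2)\le(6+o(1))x^2.$$
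Thus $h^{-2}L$ extends at most $(6+o(1))x^2$ beyond the line of this side. The same argument applies to the other two sides, each with its own radius.

By (11), $\log|v_l|=\log v_*-\frac16\operatorname{Re}(a\bar\omega^l)+o(\theta)$. So the three values of $x^2$ add up to $|a|^2/32+o(\theta^2)$. The sides of $T$ have length $3\sqrt3+o(1)$, so moving them outward by these distances adds the area
$$3\sqrt3\cdot\tfrac6{32}|a|^2+o(\theta^2)=\tfrac{27\sqrt3}4\cdot\tfrac1{12}|a|^2+o(\theta^2).$$
Together with (12), this gives
$$|L|\le\tfrac{3\sqrt3}4\rho(1-\tau)^2\left(|\kappa_3|^{2/3}-\tfrac1{36}|a|^2+o(\theta^2)\right).\tag{13}$$

*Step 5: The contradiction.* Since $|m_2|\le h|a|=o(\theta)$, formulas (1) and (6) give
$$|\kappa_3|^{2/3}\le\alpha\left(1-\tfrac16\eta^2+C/n\right)+o(\theta^2).$$
Recall that $\theta^2=|a|^2+\eta^2+1/n$. The negative terms absorb the errors $o(|a|^2+\eta^2)$, so the last factor in (13) is eventually at most $\alpha(1+C/n)$.

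For $0<s\le\frac13$,
$$\frac d{ds}\log\rho(1-s)^2=\frac4{3s}-\frac2{3(1-s)}\ge\frac1s.$$
Since $t-\tau=1/n$, this gives $\rho(1-\tau)^2\le e^{-1/(tn)}\rho(1-t)^2$. Consequently
$$|L|\le\tfrac{3\sqrt3}4\rho(1-t)^2\alpha\,\exp\left(\frac{C-1/t}n\right),$$
which contradicts (8) once $t<1/C$. ∎

To pass from ellipses to convex hulls we use a classical fact, whose short proof we recall.

**Lemma 5.1.** *Let $K$ be a convex polygon of positive area and $E$ the ellipse of least area containing it. In affine coordinates in which $E$ is the unit disc, every closed arc of $\partial E$ of length $2\pi/3$ meets $K$. Moreover $|K|\ge\frac{3\sqrt3}{4\pi}|E|$.*

*Proof.* By John's theorem [7], there is a random point $u\in K\cap\partial E$ with $\mathbb Eu=\mathbb Eu^2=0$. Let $\psi$ be its angle measured from the midpoint of the arc. The function $\cos\psi+\cos2\psi=(2\cos\psi-1)(1+\cos\psi)$ has mean zero. It is negative off the arc, except at $\psi=\pi$, and $u$ is not constant. So the arc meets $K$.

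The angles $\psi_j$ between consecutive points of $K\cap\partial E$ are thus at most $2\pi/3$. By concavity of the sine,
$$|K|\ge\tfrac12\sum_j\sin\psi_j\ge\tfrac12\cdot2\pi\cdot\frac{\sin(2\pi/3)}{2\pi/3}=\frac{3\sqrt3}4.\qquad∎$$

*Proof of Theorem 1.2.* If $|\mathcal K(p)|=0$, use the Gauss–Lucas theorem. Otherwise combine Theorem 1.3 with Lemma 5.1. Optimality is Proposition 7.1 below. ∎

## 6 The threshold 1/3

*Proof of Theorem 1.4.* Proposition 7.1 gives $A(c)\ge\rho(c)^2$. Since $\rho(\frac13)=1$ and $A$ is nonincreasing, $A(c)=1$ for $c\le\frac13$.

Let $\delta=c-\frac13>0$, and suppose $K=\mathcal K(p)$ has positive area. In the coordinates of Lemma 5.1, after a rotation, $K\cap\partial E$ contains points $u_1,u_2,u_3$ with arguments $0$, in $[40^\circ,160^\circ]$, and in $[200^\circ,320^\circ]$.

Put $s=0.06$. As $\cos20^\circ<1-s$, the three caps $\{z\in E:\operatorname{Re}\bar u_jz>1-s\}$ are disjoint. One of them contains at most $n/3$ roots. In the original coordinates this provides a real affine function $\ell$ with $|\ell|\le1$ on $K$ and $\max_K\ell=1$, such that $\ell\le1-s$ at $2n/3$ or more of the roots.

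Let $x=3\delta/4\le\frac12$ and $b=1+sx$. Then
$$\frac1n\sum_j\frac1{b-\ell(\lambda_j)}\le\frac1{3sx}+\frac2{3s(1+x)}=\frac{1+3x}{3sx(1+x)}.$$
Since $3c=1+4x$, (R1) shows that on $\mathcal K(p^{(\lceil cn\rceil)})$,
$$\ell\le1-sx^2\,\frac{2+4x}{1+3x}\le1-0.9\,s\delta^2.$$
Shrink $K$ by the factor $0.45\,s\delta^2$ about a point of $K$ where $\ell=1$. The resulting subset of $K$ lies in $\{\ell\ge1-0.9\,s\delta^2\}$, so it meets $\mathcal K(p^{(\lceil cn\rceil)})$ in a null set. Its area is $0.027^2\,\delta^4|K|>\delta^4|K|/1400$. ∎

## 7 Conclusion

### 7.1 Widths and areas

In [12], Theorem 1.1 is inferred from the width estimate (R2). That step appears to need a further argument: a triangle $K$ and the hexagon $\frac12(K-K)$ have the same width in every direction, but the hexagon has $\frac32$ times the area. We have used only (R1) and (R2), and not Theorem 1.1.

The exponent $\frac43$ is invisible to a bound on widths. A single width can have order $\sqrt t$, but this requires $\kappa_2$ to be bounded away from $0$, and then Lemma 3.1 makes the perpendicular width $O(t)$.

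### 7.2 Tightness of bounds

We give a direct proof of the lower bound. The example is Ravichandran's, and the algebraic equation below is a special case of the one in [4].

**Proposition 7.1.** *For $\frac13\le c<1$ we have $A(c)\ge\rho(c)^2$.*

*Proof.* Let $3\mid n$, $p=(z^3-1)^{n/3}$, $k=\lceil cn\rceil$, $q=p^{(k)}$ and $t=1-c$. The roots of $q$ are invariant under multiplication by $\omega$. So $|\mathcal K(q)|\ge|z|^2|\mathcal K(p)|$ for each root $z$ of $q$. If $A(c)<\rho(c)^2$, then for every $n$ all roots of $q$ lie in a fixed disc $|z|\le r<\rho(c)$.

Along a subsequence, $q'/(nq)$ then converges locally uniformly on $|z|>r$ to a holomorphic function $g$, with $g\sim t/z$ at infinity. It follows that $q''/(n^2q)\to g^2$ and $q'''/(n^3q)\to g^3$. Differentiating $(z^3-1)p'=nz^2p$ a total of $j=k+2$ times gives
$$(z^3-1)q'''+(3j-n)z^2q''+j(3j-3-2n)zq'+j(j-1)(j-2-n)q=0.$$
Divide by $n^3q$ and pass to the limit, to get $(zg+c)^3-(zg+c)^2=g^3$. Thus $g$ has no zeros, and $b=z+c/g$ is holomorphic on $|z|>r$. It satisfies
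$$z=tb+cb^{-2},\qquad b\sim z/t\ \text{ at infinity}.$$

On $(0,\infty)$, the function $tb+cb^{-2}$ has minimum $\rho(c)$, attained at $b_*=(2c/t)^{1/3}$. By analytic continuation from infinity, $b(z)$ is the solution greater than $b_*$ for all real $z>\rho(c)$. Hence $b(\rho(c))=b_*$. This contradicts the identity $1=(t-2cb^{-3})b'$ at $z=\rho(c)$. ∎

## Appendix: Proof of Proposition 4.1

**The case $|a|>9/\sqrt7$.** Take $r^2=2/|a|$. After a rotation, the curve $2/v+av+v^2$ becomes
$$\phi\mapsto P\cos\phi+Qe^{i(2\phi+\delta)},\qquad P=2\sqrt{2|a|},\quad Q=2/|a|\le P/4,$$
for some real $\delta$. A point of its convex hull has the form $P\,\mathbb E\cos\phi+Q(x+iy)$, where $\phi$ is random and $x+iy=\mathbb Ee^{i(2\phi+\delta)}$. Since $|\cos\phi|\le\frac14(3+\cos2\phi)$, the real part of this point lies between the two numbers
$$Qx\pm\tfrac P4(3+x\cos\delta+y\sin\delta).$$
Now $|x|\le\sqrt{1-y^2}$ and $Q\le P/4$. So the horizontal chord at height $Qy$ has length at most $\frac P2(3+y\sin\delta+\sqrt{1-y^2})$. Integrating, and using $|a|>3.4$,
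$$|\Lambda(a)|\le\left(3+\tfrac\pi4\right)PQ=(12+\pi)\sqrt{2/|a|}<11.62<\tfrac{27\sqrt3}4.$$

**The case $|a|\le9/\sqrt7$.** Write $a=3\mu/\sqrt d$, where $s=|\mu|\le\frac34$ and $d=1-s^2$. We enclose $\Lambda(a)$ in a triangle, using a separate radius for each side.

*A half-plane.* Suppose $a=\gamma\nu-x\nu^4$, with $|\nu|=1$, $\gamma$ real and $x>0$. On the circle $|v|^2=2/x$ we have $2/v=x\bar v$. With $X=\operatorname{Re}\bar\nu v$, it follows that
$$-\operatorname{Re}\bar\nu^2(2/v+av+v^2)=\frac2x-\gamma X-2X^2\le\frac2x+\frac{\gamma^2}8.\tag{14}$$

Write $1-\mu=\ell\nu^2$ with $\ell>0$ and $|\nu|=1$, and put $q=\operatorname{Re}\nu^2\in(0,1]$. Then $2q\ell=\ell^2+d$. Using $\nu^4=2q\nu^2-1$ and $2\nu\operatorname{Re}\nu=1+\nu^2$, one checks that $a=\gamma\nu-x\nu^4$ with
$$x=\frac{3(1+\ell)}{\sqrt d\,(1+2q)},\qquad\gamma=\frac{6\sqrt d\,\operatorname{Re}\nu}{\ell(1+2q)}.$$
Multiply (14) by $\ell$, and use $(\operatorname{Re}\nu)^2=(1+q)/2$ and $q(1+q)/(1+2q)^2\le\frac29$. For $z\in\Lambda(a)$ we obtain
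$$-\operatorname{Re}(1-\bar\mu)z\le\tfrac32\sqrt d\;\varphi(|1-\mu|^2),\qquad\varphi(y):=\frac49\left(\sqrt y+\frac d{1+\sqrt y}\right)+\frac{2\sqrt d}{3(y+d)}.$$

*A triangle.* The substitution $v\mapsto\omega v$ shows that $\omega^j\Lambda(a)=\Lambda(\omega^{2j}a)$. Hence, for $z\in\Lambda(a)$ and $j=0,1,2$,
$$-\operatorname{Re}\omega^j(z-\mu\bar z)\le\tfrac32\sqrt d\;\varphi(|1-\omega^{2j}\mu|^2).$$
So $z-\mu\bar z$ lies in an equilateral triangle of inradius $\frac32\sqrt d\,\Phi$, where
$$\Phi=\frac13\sum_{j=0}^2\varphi(|1-\omega^j\mu|^2).$$
The map $z\mapsto z-\mu\bar z$ has determinant $d$. Therefore $|\Lambda(a)|\le\frac{27\sqrt3}4\Phi^2$. If $s=0$ then $\Phi=1$. It remains to show that $\Phi<1$ for $0<s\le\frac34$.

*Reduction to $\mu=s$.* Put $y_1=(1-s)^2$ and $y_2=1+s+s^2$. We claim that the divided difference $\varphi[y_1,y_2,y_2,y]$ is negative for $y_1\le y\le(1+s)^2$. From the identity
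$$\frac1\pi\int_0^\infty\frac{\sqrt u\,du}{(y+u)(y'+u)}=\frac1{\sqrt y+\sqrt{y'}}\tag{15}$$
we get
$$\sqrt y+\frac d{1+\sqrt y}=\frac1\pi\int_0^\infty\left(\frac1u-\frac{u+s^2}{(1+u)(y+u)}\right)\sqrt u\,du.$$
Thus $\varphi[y_1,y_2,y_2,y]=I-J$, where
$$I=\frac4{9\pi}\int_0^\infty\frac{u+s^2}{(1+u)(y_2+u)^2}\cdot\frac{\sqrt u\,du}{(y_1+u)(y+u)},\qquad J=\frac{2\sqrt d}{3(y_1+d)(y_2+d)^2(y+d)}.$$
With $\sigma=u+s^2$, the first factor of the integrand is
$$\frac\sigma{(\sigma+d)(\sigma+1+s)^2}\le\frac{\sqrt\sigma}{2\sqrt d\,(\sigma+1+s)^2}\le\frac{3\sqrt3}{32\sqrt d\,(1+s)^{3/2}}.$$
Also $y_1+d=2(1-s)$, $y_2+d=2+s$, and $y+d\le(1+s)(1-s+\sqrt y)$. Using (15), we find
$$\sqrt d\,(1-s+\sqrt y)\,I\le\frac{\sqrt3}{24(1+s)^{3/2}}<\frac1{3(2+s)^2}\le\sqrt d\,(1-s+\sqrt y)\,J.$$
The middle inequality holds because $(2+s)^2\le4(1+s)^{3/2}$. This proves the claim.

On that interval, $\varphi$ is therefore bounded above by the quadratic polynomial that agrees with it at $y_1$ and to first order at $y_2$. The sum and the sum of squares of the three numbers $|1-\omega^j\mu|^2$ do not depend on $\arg\mu$. When $\mu=s$, these numbers are $y_1,y_2,y_2$. Hence $\Phi\le\frac13(\varphi(y_1)+2\varphi(y_2))$, that is,
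$$\Phi\le\frac49+\frac4{27}\left(\frac{1-2s}{2-s}+\frac{2(\sqrt{y_2}-1)}s\right)+\frac13\sqrt{\frac{1+s}{1-s}}\;\frac{2-s}{2+s}.$$

*The final inequality.* Since $y_2=(1+\frac s2)^2+\frac34s^2$, we have $\sqrt{y_2}\le1+\frac s2+\frac{3s^2}{4(2+s)}$. The expression in parentheses is thus at most $\frac32-\frac{3s^2}{4-s^2}$. So $\Phi<1$ provided that
$$\sqrt{\frac{1+s}{1-s}}\;\frac{2-s}{2+s}<\frac{12+s^2}{3(4-s^2)}.$$
After squaring and clearing denominators, this becomes
$$0<(1-s)(12+s^2)^2-9(1+s)(2-s)^4=2s^2(48-84s+32s^2-5s^3).$$
The cubic factor decreases on $[0,\frac34]$ and equals $\frac{57}{64}$ at $s=\frac34$. This completes the proof. ∎
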